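# Bounded-Regret Sequential Learning when the Attacker Knows the Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Kutty and Sami combine sequential reports by simulating a prediction market with budgets. They bound its regret against attackers who know only the earlier reports. We ask whether bounded regret survives an *insider*, who knows the parameter being forecast. For their market it does not: one insider forces linear regret under every rule for updating budgets. On finite parameter spaces, we determine exactly which smooth, locally strongly proper scores a market can defend. They form an explicit family, and none of them is bounded above. We then recover bounded regret with a different settlement, in which later reporters pay royalties to the earlier reporters they resemble. The algorithm stores one number per identity and does work linear in the number of reports. With at most $n$ honest agents among $N$, its regret for $G$-Lipschitz, $\kappa$-strongly concave scores is $O((G^2/\kappa)\,n\log N)$, which is optimal for $N\ge n^2$. For the log score this gives regret $\mathrm{poly}(n)\log N$ over any horizon, even if the attacker chooses the parameters.

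## 1 Introduction

A learner who pools reports from many sources must decide how far to trust each one. Prediction markets suggest a rule: credit each source with the change in score that its report causes, and let its budget limit its influence. [Kutty and Sami, 2011] turned this rule into an algorithm for learning exponential families, with regret that does not grow with the number of items. Their attackers may create identities, copy earlier reports and choose when to speak. However, they know nothing about an item beyond what has already been reported.

Often the party with the most reason to attack is also the best informed. A seller who posts false reviews knows the quality of the product. We therefore ask: *does bounded regret survive an attacker who knows the answer?*

One might expect it to. A budget caps a trader's losses whatever she knows, and she can earn only by improving the forecast. But she may tell the truth when later reports would have revealed it anyway, and lie when nobody will correct her. We show that she can do this while keeping a record distributed exactly like an honest agent's. This gives linear regret for the log score (Theorem 2). On finite parameter spaces the attack defeats every regular scoring rule outside an explicit family, which we call ratio scores. For ratio scores, a market does achieve bounded regret (Theorem 3).

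Our main result keeps the log score and changes the settlement. Reports are valued at the closing price, and each reporter pays every predecessor in proportion to the product of their sampling errors. An honest agent pays nothing on average, because her error is fresh. If the market gives her too little weight, then either the forecast is measurably wrong or someone has copied her and must pay. This yields bounded regret for all strongly concave scores (Theorem 7), with a matching lower bound when $N\ge n^2$ (Theorem 8). The proof never assumes that the prior is correct, so it also addresses Kutty and Sami's question about dropping that assumption.

Section 2 gives the model and Section 3 analyzes markets under insider attack. Section 4 constructs the new algorithm, Section 5 bounds its regret, and Section 6 lists open questions. Proofs are in Appendix A and notation is in Appendix B.

### 1.1 Related Work

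Influence limits based on market scoring rules [Hanson, 2003] were introduced by [Resnick and Sami, 2007]. Under a bounded-variance hypothesis, the bound of [Kutty and Sami, 2011] is of order $n\log N$ for suitable initial budgets. [Abernethy et al., 2014] also bound the losses that budget-limited traders can cause in exponential family markets. Our attack is consistent with such damage bounds, since the insider earns as much as an honest agent would.

General online methods do apply to insiders. A Bayesian mixture over all candidate honest sets has log-score regret at most $n\log(eN/n)$ [Cesa-Bianchi and Lugosi, 2006], but it maintains at least $\binom Nn$ weights. The bounds for efficient methods grow with the number $M$ of items: as $\sqrt M$ for exponentiated gradient [Kivinen and Warmuth, 1997], and as $N\log M$ for the online Newton step [Hazan et al., 2007]. The efficient sparse fast rates of [Gaillard and Wintenberger, 2018] require strong convexity or a Łojasiewicz condition in the $N$ weights. Attackers can make those constants arbitrarily poor by submitting nearly collinear reports. We need no condition on the attack reports, and instead exploit the order of arrival. Our closing-price term is the usual gradient signal, and our linear budget update is in the spirit of Prod [Cesa-Bianchi et al., 2007]. To our knowledge, the royalty and its analysis are new.

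Ratio scores have appeared in other forms. Their expected-score function is, up to a linear term, the one defining the Total Information cost of [Bloedel and Zhong, 2021]. The resulting value of a sample is a log-likelihood-ratio cost in the sense of [Pomatto et al., 2023]. Those works derive these functions from axioms on the cost of information, including constant marginal cost. Ratio scores are also local rules in the sense of [Dawid et al., 2012]. Our contribution is to show that resistance to insiders forces this form.

## 2 Model

Items $k=1,\dots,M$ arrive one at a time. Item $k$ has a parameter $\beta_k\in\Theta\subset\mathbb R^t$, which determines a distribution
$$p(x\mid\beta)=\exp\{\beta\cdot\phi(x)-\psi(\beta)\},\qquad |\phi(x)|\le1 .$$
Fix a prior $\nu$. Write $\beta^*=(\beta,-\psi(\beta))$ and $z(x)=(\phi(x),1)$. For $b\in\mathbb R^{t+1}$, let $Q_b$ be the distribution with density $\exp\{b\cdot\beta^*-\psi^*(b)\}$ relative to $\nu$. The posterior after samples $x_1,x_2,\dots$ is then $Q_b$ with $b=\sum_i z(x_i)$.

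We use the revealed parameter model of Kutty and Sami. The learner receives a sequence of reports, announces a distribution $Q_k$ over parameters, and then observes $\beta_k$.

**Agents and data.** There are $N$ identities. An unknown set $\mathcal H$ of at most $n$ of them is honest, and an attacker controls the rest. The learner knows $n$ and $N$. Each identity reports at most once per item. An honest report on item $k$ is a fresh sample from $p(\cdot\mid\beta_k)$.

**Attack strategies.** We prove our impossibility results for markets against the weaker of the following attackers, and our main upper bound against the stronger.

**Definition 1.** *Against an **insider**, the parameters are drawn independently from $\nu$, and the schedule of honest reporters is fixed in advance. The attacker inserts reports wherever she likes, knowing the schedule, the history, and the current parameter.*

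*A **strong insider** also chooses $\beta_k\in\Theta$ at the start of each item. She then decides adaptively which identity, honest or not, reports next, and when reporting ends.*

Neither attacker sees an honest sample before it is reported.

**Regret.** Let $P_k$ be the posterior computed from $\nu$ and the honest reports on item $k$.

**Definition 2.** *For a score $S$, the **regret** of an algorithm is the supremum, over honest sets, schedules and attacks, of*
$$E\sum_{k=1}^M\big[S(P_k,\beta_k)-S(Q_k,\beta_k)\big].$$

The log score is $S(Q,\beta)=\log\frac{dQ}{d\nu}(\beta)$. We write $K(\cdot\|\cdot)$ for KL-divergence and $\bar y=1-y$.

## 3 Insiders and Prediction Markets

In this section we take $n=N$ and consider all algorithms that judge a trader by her own trades.

**Definition 3.** *A **market algorithm** starts each item at $Q=\nu$. When identity $i$ reports $x$, it multiplies $Q$ by $p(x\mid\cdot)^{y_{ik}}$ and renormalizes. The final state is the forecast. The influence $y_{ik}\in[0,1]$ is a function of $i$'s **record**, which lists, for each earlier item on which she reported, the state she found, her report, and the revealed parameter.*

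This covers any method of scoring trades, charging fees and converting budgets into influence. In particular, it covers the conjugate-prior algorithm of Kutty and Sami.

Our attacks share one pattern. Identity $0$ reports first on every item. Each item is independently *lone* with a fixed probability $q>0$, and otherwise *crowded*. On a lone item nobody else reports. On a crowded item the other $L=N-1$ identities, all honest, report in turn. An *impersonation* draws the report of identity $0$ from a law depending on $\beta$ and the item's type, whose average over types is $p(\cdot\mid\beta)$.

**Lemma 1 (impersonation lemma).** *Suppose that $S$ is strictly proper, that a sample is not independent of $\beta$, and that the expected regret on one item is continuous in the influences, both with and without impersonation. Suppose also that an impersonation gives expected regret at least $c_1>0$ on one item whenever $y_0=1$, whatever the other influences are. Then, for some $c>0$, every market algorithm has regret at least $cM$ against insiders, for every $M$.*

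**Theorem 2.** *Let $p(x\mid\beta)=e^{\beta x}/(2\cosh\beta)$ for $x=\pm1$, and let $\nu$ be uniform on $[-\frac1{20},\frac1{20}]$. There is an $N$ for which every market algorithm has log-score regret $\Omega(M)$ against an insider controlling at most one identity.*

We next ask whether another score would do better. Let $\Theta$ be finite, with elements $\theta,j,\dots$. An *instance* consists of a prior with full support, a finite sample space with positive likelihoods $p(x\mid\theta)$, and the number $N$. Any such family of likelihoods can be written in exponential form. Put
$$D(P,Q)=\sum_\theta P_\theta\,[S(P,\theta)-S(Q,\theta)].$$

**Definition 4.** *A score is **regular** if it is $C^3$ on the open simplex and, on each compact subset, $D(P,Q)\ge c|P-Q|^2$ for some $c>0$. It is a **ratio score** if, for some constants $a_\theta$ and $c_{\theta j}\ge0$,*
$$S(Q,\theta)=a_\theta+\sum_{j\ne\theta}\Big[c_{\theta j}\log\frac{Q_\theta}{Q_j}-c_{j\theta}\frac{Q_j}{Q_\theta}\Big].$$

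**Theorem 3.** *Let $S$ be regular.*

1. *If $S$ is a ratio score, then on every instance some market algorithm has regret against insiders bounded independently of $M$.*
2. *Otherwise, there is an instance on which every market algorithm has regret $\Omega(M)$ against an insider controlling at most one identity.*

Under a ratio score, the expected gain from an honest sample, given $\theta$, is the same in every market state. An insider therefore cannot capture that gain by moving first.

A ratio score with all $c_{\theta j}>0$ is regular. Any regular ratio score is unbounded above, as one sees by letting $Q_j\to0$ for a pair with $c_{\theta j}>0$. So part 2 applies to the log, quadratic and spherical scores, and to every regular score whose market maker has bounded loss.

## 4 Markets with Royalties

### 4.1 Architecture

We now allow a strong insider, and let the settlement of a report depend on later reports. It is convenient to treat general scores. Let
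$$\mathcal C=\{(rv,r):0\le r\le3n,\ v\in\overline{\mathrm{conv}}\,\{\phi(x)\}\}.$$
On item $k$ the learner announces $b_k\in\mathcal C$. It then observes $\mu_k=\nabla\psi(\beta_k)$ and a differentiable score $F_k:\mathcal C\to\mathbb R$, which the attacker may choose after seeing $b_k$. The regret is $E\sum_k[F_k(b^{\mathcal H}_k)-F_k(b_k)]$, where $b_k^{\mathcal H}$ is the sum of $z(x)$ over the honest reports. The log score is the case $F_k(b)=b\cdot\beta_k^*-\psi^*(b)$.

We require three properties, with known positive constants.

- **(bounded slope)** $|\nabla F_k|\le G$ on $\mathcal C$.
- **(strong concavity)** $F_k(b')\le F_k(b)+\nabla F_k(b)\cdot(b'-b)-\kappa|b'-b|^2$ on $\mathcal C$.
- **(fresh noise)** An honest report satisfies $E|\phi(x)-\nabla\psi(\beta)|^2\ge\sigma^2$ for every $\beta\in\Theta$.

Necessarily $\sigma\le1$. Also $\kappa\le G/(3n)$, as one sees by adding the concavity inequalities in both directions for two points at distance at least $3n$. Set
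$$\rho=\frac{\kappa\sigma^2}{12},\qquad \eta=\frac{\rho}{25G^2}.$$
The algorithm has two modules. One converts budgets into influence, and the other makes the forecast and settles accounts. We drop the index $k$ when discussing a single item.

### 4.2 Budgets and Influence

Each identity starts with budget $n/N$. A budget $B>0$ confers influence
$$y=\frac{o(B)}{1+o(B)},\qquad o(B)=n\,(e^{B/n}-1).$$
For $n=1$ this is $y=1-e^{-B}$, the relation in Kutty and Sami's algorithm. For larger $n$ the influence approaches $1$ more slowly, which makes trusted agents less sensitive to noise.

We measure an honest agent's distance from full influence by $\Psi(B)=-\log(1-e^{-B/n})>0$.

**Lemma 4.** *If $B>0$ and $|a|\le\frac14$, then $B+ay>0$ and*
$$\Psi(B+ay)-\Psi(B)\le-a\bar y+a^2\,\bar y\,(\bar y+y/n).$$

### 4.3 Forecasting and Settlement

A report is *accepted* if the total influence accepted before it on this item is less than $2n$. The item is *full* if the accepted influence reaches $2n$. From now on, sums run over accepted reports, indexed in order of arrival, and $i\in\mathcal H$ means that report $i$ is honest. The forecast is
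$$b=\sum_i y_i\,z(x_i).$$
It lies in $\mathcal C$ because $\sum_iy_i\le2n+1\le3n$.

Once $\mu$ is revealed, let $\xi_i=\phi(x_i)-\mu$. Each reporter $j$ owes each earlier reporter $i$ the signed royalty $y_i\bar y_iy_j\,\xi_i\cdot\xi_j$. The net income of $i$, per unit of influence, is
$$R_i=\bar y_i\,\xi_i\cdot\sum_{j>i}y_j\xi_j\;-\;\xi_i\cdot\sum_{j<i}y_j\bar y_j\xi_j .$$
The budget of each accepted reporter is updated by
$$B_i\leftarrow B_i+\eta\,y_ig_i,\qquad g_i=z(x_i)\cdot\nabla F(b)+\frac\kappa2R_i+\frac\rho n\,y_i-\sqrt2\,G\,\mathbf 1[\text{full}].\tag{1}$$
The four terms are the profit at the closing price, the royalty, a small interest payment, and a congestion fee. With prefix sums, an item costs $O(t)$ operations per report and one evaluation of $\nabla F$.

Let $d_i=\mathbf 1[i\in\mathcal H]-y_i$ be the error in the weight of report $i$, and put
$$Y=\sum_{i\in\mathcal H}\bar y_i\xi_i,\qquad A=\sum_id_i\xi_i .$$
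Thus $Y$ is the honest noise that the learner left out, and $A$ is the discrepancy that remains after the attack reports are counted. In the next two lemmas, expectations are conditional on the history at the start of the item.

**Lemma 5 (royalty identity).** *Under any attack by a strong insider,*
$$E\sum_id_iR_i=E|Y|^2-E[Y\cdot A]\ \ge\ \frac{\sigma^2}2\,E\sum_{i\in\mathcal H}\bar y_i^2-\frac12E|A|^2 .$$

## 5 Proving a Regret Bound

Each term of (1) covers a cost left by another. The curvature of the score pays for $|A|^2$ in Lemma 5. The royalty pays for the term $\bar y^2$ in Lemma 4, and the interest pays for the term $y\bar y/n$. Attackers also earn interest. But their total weight is at most the honest shortfall plus the error in the last coordinate of $b$, and both are already controlled. The following lemma combines these facts.

**Lemma 6.** *On every item, $|g_i|\le5G$ and*
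$$E\sum_id_ig_i\ \ge\ E\big[F(b^{\mathcal H})-F(b)\big]+\rho\,E\sum_{i\in\mathcal H}\bar y_i(\bar y_i+y_i/n).$$

**Theorem 7.** *Against a strong insider, for every $M$, the algorithm of Section 4 has regret at most*
$$\frac{300\,G^2}{\kappa\sigma^2}\;n\,\big(1+\log(N+1)\big).$$

For constant $\sigma$ and $N\ge n^2$, unlimited computation improves this guarantee by at most a constant factor.

**Theorem 8.** *Let honest reports be fair coins $\phi(x)=\pm1$, so that $\sigma=1$. Let $N\ge4n$ and $G\ge16\kappa n$. For $M$ large enough, every algorithm has worst-case regret at least*
$$2^{-13}\,\frac{G^2}{\kappa}\,n\log\lfloor N/n\rfloor$$
*over scores with the properties of Section 4.1.*

Finally, we return to the log score.

**Corollary 9.** *Against a strong insider, the algorithm has the following log-score regret, uniformly in $M$.*

1. *Suppose the family is minimal, $\Theta$ is a compact box, and $\nu$ has a density on $\Theta$ lying between two positive constants. Then the regret is $O(n^5\log(N+1))$.*
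2. *Suppose the data are Bernoulli, $\nu$ is the uniform prior on the success probability, and the true probabilities lie in a fixed compact subset of $(0,1)$. Then the regret is $O(n^3\log^2(2n)\log(N+1))$.*

*The constants depend only on the family, $\Theta$ and $\nu$.*

Part 1 includes the example of Theorem 2. On that example every market algorithm has linear regret, while the algorithm with royalties has bounded regret.

## 6 Conclusion and Future Work

A market that judges each trader by her own trades withstands insiders only under ratio scores. Royalties remove this obstacle for the log score, while keeping one budget per identity and a forecast in the conjugate family.

Several questions remain. Theorem 8 concerns general strongly concave scores, and we do not claim that the powers of $n$ in Corollary 9 are optimal. Can an efficient algorithm match the $n\log(eN/n)$ regret of the full Bayesian mixture against insiders? Our settlement uses the revealed parameter to compute sampling errors. Is one sampled outcome enough when the attacker knows the parameter? Finally, Lemma 5 fails if the attacker sees honest samples before they are reported, and we do not know whether efficient $\mathrm{poly}(n)\log N$ regret is possible in that case.

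## References

[Abernethy et al., 2014] Abernethy, J., Kutty, S., Lahaie, S., and Sami, R. Information aggregation in exponential family markets. In *ACM Conference on Economics and Computation*.

[Bloedel and Zhong, 2021] Bloedel, A. W. and Zhong, W. The cost of optimally acquired information. Working paper.

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press.

[Cesa-Bianchi et al., 2007] Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352.

[Dawid et al., 2012] Dawid, A. P., Lauritzen, S., and Parry, M. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40(1):593–608.

[Gaillard and Wintenberger, 2018] Gaillard, P. and Wintenberger, O. Efficient online algorithms for fast-rate regret bounds under sparsity. arXiv:1805.09174.

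[Hanson, 2003] Hanson, R. Combinatorial information market design. *Information Systems Frontiers*, 5(1):107–119.

[Hazan et al., 2007] Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192.

[Kivinen and Warmuth, 1997] Kivinen, J. and Warmuth, M. K. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63.

[Kutty and Sami, 2011] Kutty, S. and Sami, R. Bounded-regret sequential learning using prediction markets (extended abstract). University of Michigan.

[Pomatto et al., 2023] Pomatto, L., Strack, P., and Tamuz, O. The cost of information: The case of constant marginal costs. *American Economic Review*, 113(5):1360–1393.

[Resnick and Sami, 2007] Resnick, P. and Sami, R. The influence limiter: Provably manipulation-resistant recommender systems. In *ACM Conference on Recommender Systems*.

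## A Proofs of theorems

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Compare the world in which identity $0$ is honest with the world in which she impersonates. She always finds the state $\nu$, and her pairs $(x,\beta)$ are i.i.d. with the same law in both worlds. Hence $y_{0k}$ has the same law in both.

By uniform continuity on $[0,1]^N$, there are $\delta\in(0,1)$ and $C>0$ such that the expected one-item regret under impersonation is at least $c_1/2$ when $y_0\ge1-\delta$, and at least $-C$ always. Let $\pi_k=\Pr(y_{0k}<1-\delta)$. The total regret under impersonation is then at least
$$c_1M/2-(C+c_1/2)\sum_k\pi_k .$$

In the honest world, properness makes the expected regret nonnegative on both types of item. On a lone item it is positive for $y_0<1$, so it is bounded away from zero on $[0,1-\delta]$. The total regret in this world is therefore at least $c_2\sum_k\pi_k$ for some $c_2>0$.

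The larger of the two totals is at least $cM$ for a constant $c>0$. Each total is an average over schedules, so some fixed schedule does at least as well for the attacker. ∎

**Proof of Theorem 2.** Let $a=1/20$ and $q=1/3$. An honest report equals $-\mathrm{sign}\,\beta$ with probability $\lambda=1/(1+e^{2|\beta|})\in[\frac13,\frac12]$. The insider submits this report on every lone item, and with probability $\frac32(\lambda-\frac13)$ on crowded items. This is an impersonation.

Take $y_0=1$. By Jensen's inequality, applying her report $x$ to a state $Q$ raises the log score by
$$\log p(x\mid\beta)-\log E_{\beta'\sim Q}\,p(x\mid\beta')\le E_{\beta'\sim Q}\big[(\beta-\beta')x-\psi(\beta)+\psi(\beta')\big].\tag{2}$$
On a lone item $Q=\nu$, and the right side has mean $-E|\beta|=-a/2$. The expected regret is thus at least $a/2$.

On a crowded item, updates commute, so we may apply her report last. Let $Q$ be the state produced by the other reports with their given influences. Let $P$ be the honest posterior and $K=K(P\|Q)$. The expected regret of $Q$ is $EK$. The right side of (2) is at most $2E_{\beta'\sim Q}|\beta-\beta'|$. By Pinsker's inequality, this is at most
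$$2E_{\beta'\sim P}|\beta-\beta'|+4a\sqrt{K/2}\ \le\ 2E_{\beta'\sim P}|\beta-\beta'|+K+2a^2 .$$
So the expected regret is at least $-2a^2-2e_L$, where $e_L=E\,E_{\beta'\sim P}|\beta-\beta'|$.

Given the honest data, $\beta$ and $\beta'$ have the same law. Hence $e_L\le2E|\beta-\hat\beta|$ for any estimator $\hat\beta$, and $e_L\to0$ as $L\to\infty$. Averaging over the two types, the regret per item is at least
$$\frac a6-\frac43a^2-\frac43e_L=\frac1{200}-\frac43e_L .$$
This is positive for large $L$, and Lemma 1 applies. ∎

**Proof of Theorem 3, part 1.** Let $W_i(y)$ be the change in score when report $i$ is applied with weight $y$ to the state $Q$ that it finds. With $\lambda_j=p(x_i\mid j)/p(x_i\mid\theta)$,
$$W_i(y)=\sum_{j\ne\theta}\Big[-c_{\theta j}\,y\log\lambda_j-c_{j\theta}\frac{Q_j}{Q_\theta}(\lambda_j^y-1)\Big].$$
This is concave and vanishes at $0$, so $g_i:=W_i(y_i)/y_i\ge W_i(1)$. The reachable states lie in a compact subset of the open simplex, so $|g_i|\le C$ for a constant $C$ depending on the instance.

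For an honest report, $E[\lambda_j\mid\theta,Q]=1$. Therefore, conditional on earlier items,
$$EW_i(1)=h:=\sum_{\theta\ne j}\nu_\theta\,c_{\theta j}\,K\big(p(\cdot\mid\theta)\,\|\,p(\cdot\mid j)\big).$$
The honest posterior likewise gains $h$ per report in expectation. If $h=0$, no report changes any ratio appearing in the score, and the regret is zero.

Otherwise, use the budgets of Section 4.2 with the update $B_i\leftarrow B_i+\eta' y_ig_i$, where $\eta'=h/(4C^2)$. This is a market algorithm, and $|\eta' g_i|\le\frac14$ because $h\le C$. Let $\Phi$ be the sum of $2\Psi(B_i)$ over honest identities and of $B_i$ over the others. By Lemma 4, its expected change on one item is at most
$$\sum_{i\in\mathcal H}\bar y_i\big(-2\eta' Eg_i+2\eta'^2C^2\big)+\eta' E\sum_{i\notin\mathcal H}y_ig_i\ \le\ -\eta'\Big(\sum_{i\in\mathcal H}Eg_i-E\sum_iy_ig_i\Big).$$
Here the sums run over the item's reporters, and we used $2\eta' C^2\le h\le Eg_i$ for honest $i$.

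Since $\sum_iy_ig_i$ is the market's total gain in score, the last bracket is at least the expected regret on the item. As $\Phi\ge0$, the total regret is at most the initial value of $\Phi$ divided by $\eta'$. ∎

**Proof of Theorem 3, part 2.** For $\ell\in\mathbb R^\Theta$, let $f_\theta(\ell)=S(Q,\theta)$, where $Q_j\propto e^{\ell_j}$. For $u\in\mathbb R^\Theta$, write $\partial_u$ for the directional derivative and $u^2$ for the coordinatewise square. Define
$$\Gamma_\theta(\ell,u)=\Big(\tfrac12\partial_u^2+\partial_{u_\theta u-u^2/2}\Big)\partial_uf_\theta(\ell).$$

*Step 1: if $\Gamma\equiv0$, then $S$ is a ratio score.* Fix $\theta$ and set $\ell_\theta=u_\theta=0$. Write $f=f_\theta$, and use subscripts for derivatives in the remaining coordinates. The coefficients of $u_j^3$ and $u_j^2u_l$ in $\Gamma_\theta$ give
$$f_{jjj}=f_{jj},\qquad 3f_{jjl}=f_{jl}\quad(l\ne j).$$
The first equation gives $f=A_0+A_1\ell_j+A_2e^{\ell_j}$, with coefficients differentiable in the other coordinates. The second becomes $2e^{\ell_j}\partial_lA_2=\partial_lA_1$, so $A_1$ and $A_2$ are constant. This holds for each $j$, and hence
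$$S(Q,\theta)=a_\theta+\sum_{j\ne\theta}\big[c_{\theta j}\log(Q_\theta/Q_j)-\gamma_{\theta j}Q_j/Q_\theta\big]$$
for some real constants.

Properness requires $\sum_\theta Q_\theta\,\partial f_\theta/\partial\ell_j=0$. The left side is a linear form in $Q$, in which $Q_\theta$ has coefficient $\gamma_{j\theta}-c_{\theta j}$ for $\theta\ne j$. Thus $\gamma_{j\theta}=c_{\theta j}$, and
$$D(P,Q)=\sum_{\theta\ne j}c_{\theta j}P_\theta\,(\tau_{\theta j}-1-\log \tau_{\theta j}),\qquad \tau_{\theta j}=\frac{Q_\theta P_j}{Q_jP_\theta}.$$
Obtain $Q$ from $P$ by halving coordinate $j$ and renormalizing, and let $P$ tend to the point mass at $\theta$. Then $D\to c_{\theta j}(1-\log2)$, so $c_{\theta j}\ge0$.

*Step 2: an impersonation.* Suppose $S$ is not a ratio score. Fix $\ell,u$ such that some $\Gamma_\theta=\Gamma_\theta(\ell,u)$ is nonzero. In particular, $u$ is not a constant vector. Take
$$\nu_j\propto e^{\ell_j},\qquad p(x\mid\theta)=\frac{e^{\varepsilon u_\theta x}}{2\cosh\varepsilon u_\theta}\quad(x=\pm1),\qquad L=\lfloor\Lambda/\varepsilon\rfloor .$$
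We will choose $\Lambda$ large and then $\varepsilon$ small. A report adds $\zeta(x)=\varepsilon xu-\log\cosh(\varepsilon u)$ to $\ell$.

Choose signs $s_\theta$ with $s_\theta\Gamma_\theta=-|\Gamma_\theta|$, and let $q=\frac12$. With probability $|\tanh\varepsilon u_\theta|$, the insider reports $\mathrm{sign}\,u_\theta$. Otherwise she reports $s_\theta$ on crowded items and $-s_\theta$ on lone items. Her mean report is $\tanh\varepsilon u_\theta$, so this is an impersonation.

Let $w_\theta(v)=\partial_uf_\theta(\ell+v)$. Given $\theta$ and the type, the expected gain from applying her report at $\ell+v$ is
$$\pm\,\varepsilon s_\theta w_\theta(v)+O(\varepsilon^2),\tag{3}$$
with the plus sign on crowded items. The error is uniform for $v$ in compact sets.

*Step 3: its regret.* Take $y_0=1$ and fix the other influences. Let $Z=\sum_{i=1}^L\zeta(x_i)$ and $Z_y=\sum_{i=1}^Ly_i\zeta(x_i)$. Let $P$ and $Q$ correspond to $\ell+Z$ and $\ell+Z_y$. The function $w_\theta$ is locally Lipschitz in the corresponding distribution. So regularity and the AM–GM inequality give
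$$\varepsilon|w_\theta(Z_y)-w_\theta(Z)|\le D(P,Q)+O(\varepsilon^2),\tag{4}$$
again uniformly on compact sets.

For fixed $\Lambda$, both $Z$ and $Z_y$ are bounded and have second moments $O(\varepsilon)$, uniformly in $y$. They therefore lie in the unit ball with probability tending to $1$. It follows that the expected errors in (3) and (4) are at most $C\varepsilon^2+o(\varepsilon^2)$, with $C$ independent of $\Lambda$.

Up to such errors, the regret on a lone item is $\varepsilon E[s_\theta w_\theta(0)]$. On a crowded item it is $ED(P,Q)-\varepsilon E[s_\theta w_\theta(Z_y)]$, which by (4) is at least $-\varepsilon E[s_\theta w_\theta(Z)]$.

Given $\theta$, the terms of $Z$ are independent, and
$$EZ=\Lambda\varepsilon(u_\theta u-u^2/2)+o(\varepsilon),\qquad EZZ^{T}=\Lambda\varepsilon\,uu^{T}+o(\varepsilon),\qquad E|Z|^4=O(\varepsilon^2).$$
Since $w_\theta$ is $C^2$, its second-order Taylor remainder is at most $\omega(|Z|)|Z|^2$, where $\omega$ is locally bounded and tends to $0$ at $0$. By Cauchy–Schwarz, the remainder has mean $o(\varepsilon)$. Thus
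$$E[w_\theta(Z)-w_\theta(0)\mid\theta]=\Lambda\varepsilon\Gamma_\theta+o(\varepsilon).$$
The regrets on the two types therefore sum to at least
$$\Big(\Lambda\sum_\theta\nu_\theta|\Gamma_\theta|-3C\Big)\varepsilon^2+o(\varepsilon^2),$$
uniformly in $y$. This is positive for large $\Lambda$ and then small $\varepsilon$, and Lemma 1 applies. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.** We have $o'=1+o/n\le1+o$, so $y\,o'\le o$. The function $o$ is convex on $\mathbb R$. Hence it is at least $\frac34o(B)>0$ everywhere between $B$ and $B+ay$, and in particular $B+ay>0$.

Direct calculation gives $\Psi'=-1/o$ and $\Psi''=1/o^2+1/(no)$. On this interval, therefore, $\Psi''\le2\Psi''(B)$. By Taylor's theorem,
$$\Psi(B+ay)-\Psi(B)\le-\frac{ay}{o}+a^2y^2\Big(\frac1{o^2}+\frac1{no}\Big).$$
Substituting $y/o=\bar y$ gives the claim. ∎

**Proof of Lemma 5.** Every royalty is paid by one reporter and received by another, so $\sum_iy_iR_i=0$. Hence $\sum_id_iR_i=\sum_{i\in\mathcal H}R_i$.

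Pad the sequence of accepted reports to length $N$ with zero terms. Let $\chi_i$ indicate that position $i$ holds an honest report. Let $\mathcal F_i$ contain everything determined before the value of report $i$, including the identity of its sender. Then $\mu$, $\chi_i$, $y_i$ and all earlier terms are $\mathcal F_i$-measurable. Since an honest sample is fresh,
$$E[\chi_i\,\xi_i\cdot v]=0\quad\text{for every bounded $\mathcal F_i$-measurable vector $v$.}\tag{5}$$

Let $U=\sum_jy_j\xi_j$. In $R_i$, write $\sum_{j>i}y_j\xi_j=U-y_i\xi_i-\sum_{j<i}y_j\xi_j$. By (5), both sums over $j<i$ contribute zero in expectation. Thus
$$E\sum_{i\in\mathcal H}R_i=E[Y\cdot U]-E\sum_{i\in\mathcal H}y_i\bar y_i|\xi_i|^2 .$$
Now $U=\sum_{j\in\mathcal H}\xi_j-A$. By (5), the cross terms between distinct honest reports have mean zero, so
$$E[Y\cdot U]=E\sum_{i\in\mathcal H}\bar y_i|\xi_i|^2-E[Y\cdot A],\qquad E|Y|^2=E\sum_{i\in\mathcal H}\bar y_i^2|\xi_i|^2 .$$
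The identity follows because $\bar y_i-y_i\bar y_i=\bar y_i^2$. The inequality follows from $Y\cdot A\le\frac12|Y|^2+\frac12|A|^2$ and the fresh noise property. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 6.** We have $|z(x)|\le\sqrt2$, $|\xi_i|\le2$ and $\sum_jy_j\le3n$, so $|R_i|\le12n$. Using $\kappa\le G/(3n)$,
$$|g_i|\le\sqrt2G+2G+G/36+\sqrt2G\le5G .$$
Let $b^\circ$ be the sum of $z(x_i)$ over the *accepted* honest reports, and put
$$\Delta=b^\circ-b=\sum_id_iz(x_i)=(\Delta_s,\Delta_r),\qquad V=\sum_{i\in\mathcal H}\bar y_i^2 .$$
We treat the four terms of (1) in turn.

*Closing price.* By strong concavity,
$$\sum_id_i\,z(x_i)\cdot\nabla F(b)\ge F(b^\circ)-F(b)+\kappa|\Delta|^2 .$$

*Royalty.* Since $A=\Delta_s-\Delta_r\mu$ and $|\mu|\le1$, we have $|A|^2\le2|\Delta|^2$. Lemma 5 gives
$$\frac\kappa2E\sum_id_iR_i\ge3\rho\,EV-\frac\kappa2E|\Delta|^2 .$$

*Interest.* The attackers' total influence is $\sum_{i\notin\mathcal H}y_i=\sum_{i\in\mathcal H}\bar y_i-\Delta_r$. Therefore
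$$\sum_{i\notin\mathcal H}y_i^2\le\Big(\sum_{i\notin\mathcal H}y_i\Big)^2\le2nV+2|\Delta|^2,$$
and so
$$\frac\rho n\sum_id_iy_i\ge\frac\rho n\sum_{i\in\mathcal H}y_i\bar y_i-2\rho V-2\rho|\Delta|^2 .$$

*Fee.* If the item is not full, then $b^{\mathcal H}=b^\circ$. If it is full, then $\sum_id_i\le-n$, while $|b^{\mathcal H}-b^\circ|\le\sqrt2\,n$. In either case,
$$-\sqrt2G\,\mathbf 1[\text{full}]\sum_id_i\ge F(b^{\mathcal H})-F(b^\circ).$$

Take expectations and add the four inequalities. The coefficient of $E|\Delta|^2$ is $\kappa/2-2\rho\ge0$, and the remaining terms are as claimed. ∎

**Proof of Theorem 7.** Let $\Phi$ be the sum of $\Psi(B_i)$ over all honest identities and of $B_i$ over all other identities. Since $1-e^{-1/N}\ge1/(N+1)$, initially $\Phi\le n\log(N+1)+n$.

By Lemma 6, $|\eta g_i|\le\rho/(5G)\le\frac14$ and $(\eta g_i)^2\le\eta\rho$. By Lemma 4, budgets stay positive, so $\Phi\ge0$. On one item, an accepted attacker changes $\Phi$ by $\eta y_ig_i=-\eta d_ig_i$. Applying Lemma 4 to the accepted honest agents, the total change is at most
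$$-\eta\sum_id_ig_i+\eta\rho\sum_{i\in\mathcal H}\bar y_i(\bar y_i+y_i/n).$$
By Lemma 6, its expectation is at most $-\eta\,E[F_k(b_k^{\mathcal H})-F_k(b_k)]$. Sum over $k$ and use $1/\eta=300G^2/(\kappa\sigma^2)$. ∎

**Proof of Theorem 8.** Let $m=\lfloor N/n\rfloor\ge4$ and $\gamma=8\kappa/G\le\frac12$. Form $n$ disjoint blocks of $m$ identities. In each block, independently, choose one honest member $J$ uniformly at random.

Devote $1+\lfloor\log m/(8\gamma^2)\rfloor$ items to each block. On these items, each member of the block reports independently with probability $\frac12$, in index order, and every report is an independent fair coin. The reports are thus independent of $J$. After the forecast, reveal
$$F(b)=-\kappa|b|^2+\tfrac G4\,\zeta\cdot b,$$
where $\zeta\in\{\pm1\}^2$ has independent coordinates and mean $\gamma b^{\mathcal H}$. This score has the required concavity, and $|\nabla F|\le6\sqrt2\kappa n+\sqrt2G/4\le G$. The expected regret on the item is $\kappa E|b-b^{\mathcal H}|^2$.

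Given $J$ and the reports, $\zeta$ has KL-divergence at most $2\gamma^2$ from the uniform law. So before any item of the block, the mutual information between $J$ and the learner's observations is at most $\frac14\log m$. By Fano's inequality, the posterior $\pi$ of $J$ satisfies
$$E\max_j\pi_j\le\frac14+\frac{\log2}{\log m}\le\frac34 .$$

The last coordinate of $b^{\mathcal H}$ indicates whether $J$ reports. Given the learner's observations, it is Bernoulli with mean $q=\sum_{j\text{ reports}}\pi_j$. Averaging over who reports,
$$E[q(1-q)]=\tfrac14E\Big[1-\sum_j\pi_j^2\Big]\ge\tfrac1{16}.$$
Each item therefore costs at least $\kappa/16$. The total is at least $n\kappa\log m/(128\gamma^2)$, which is the stated bound.

On any further items, let nobody report and take $F(b)=-\kappa|b|^2$, so that the regret is nonnegative. Some fixed honest set attains at least the average regret. ∎

**Proof of Corollary 9.** For the log score,
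$$\nabla F_k(b)=\beta_k^*-E_{Q_b}\beta^*,\qquad-\nabla^2F_k(b)=\mathrm{Cov}_{Q_b}(\beta^*).$$
In both parts $\sigma$ is a positive constant, by compactness. By Theorem 7, it remains to bound $G$ from above and the least eigenvalue of this covariance from below.

*Part 1.* Here $G=O(1)$. Let $h(\beta)=a\cdot\beta-a_0\psi(\beta)$, where $|(a,a_0)|=1$. We claim that $\mathrm{Var}_{Q_b}h=\Omega(n^{-4})$, uniformly in $(a,a_0)$ and $b\in\mathcal C$.

If $|a_0|\ge1/(4\sqrt t)$, minimality makes $|\partial_1^2h|$ bounded below on $\Theta$; put $l=1$. Otherwise some $|a_l|\ge1/(2\sqrt t)$, and then $|\partial_lh|\ge1/(4\sqrt t)$ because $|\nabla\psi|\le1$.

Consider a segment of length $s$ in direction $l$. In the first case, all second differences of $h$ with step $s/3$ have size $\Omega(s^2)$. In the second, all first differences with step $s/2$ have size $\Omega(s)$. In either case, for every constant $v$, we have $|h-v|=\Omega(s^2)$ on at least a third of the segment.

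Cut side $l$ of the box into $n$ equal intervals. Condition on the interval containing $\beta_l$ and on the other coordinates. Since $|\partial_l(b\cdot\beta^*)|\le6n$, the conditional density is at least a constant times the uniform density. Each conditional variance is therefore $\Omega(n^{-4})$, and hence so is the total variance. Thus $\kappa=\Omega(n^{-4})$.

*Part 2.* Take $\phi(x)=x\in\{0,1\}$. Under $Q_{(s,r)}$, the success probability $p$ is Beta$(\alpha_1,\alpha_2)$, where $\alpha_1=1+s\ge1$, $\alpha_2=1+r-s\ge1$ and $\alpha=\alpha_1+\alpha_2\le3n+2$. The vector $\beta^*$ is a fixed invertible linear image of $(\log p,\log(1-p))$.

Let $\tau(x)=\sum_{j\ge0}(x+j)^{-2}$ be the trigamma function. The trapezoid and midpoint rules give $1/x+1/(2x^2)\le\tau(x)\le1/(x-\frac12)$. Hence $x-\frac12\le1/\tau(x)\le x-\frac13$ for $x\ge1$.

For $u\in\mathbb R^2$, put $T=u_1^2\tau(\alpha_1)+u_2^2\tau(\alpha_2)\ge|u|^2/\alpha$. By Cauchy–Schwarz, $(u_1+u_2)^2\le T(\alpha-\frac23)$. Therefore
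$$\mathrm{Var}\big(u_1\log p+u_2\log(1-p)\big)=T-(u_1+u_2)^2\tau(\alpha)\ge T\Big(1-\frac{\alpha-2/3}{\alpha-1/2}\Big)\ge\frac{|u|^2}{6\alpha^2},$$
and $\kappa=\Omega(n^{-2})$. Finally, $E[-\log p]=\int_{\alpha_1}^{\alpha}\tau\le\log(2\alpha)$, and likewise for $1-p$. Thus $G=O(\log(2n))$. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $M,\ N,\ n$ | number of items, number of identities, bound on the size of $\mathcal H$ |
| $\nu,\ Q_b$ | prior; conjugate distribution with state $b$ |
| $z(x),\ b^{\mathcal H}$ | the update $(\phi(x),1)$; state of the honest posterior |
| $B_i,\ y_i,\ \bar y_i$ | budget, influence, and $1-y_i$ |
| $d_i$ | weight error $\mathbf 1[i\in\mathcal H]-y_i$ |
| $\xi_i,\ R_i,\ g_i$ | sampling error, net royalty and total payoff per unit of influence |
| $G,\ \kappa,\ \sigma^2$ | bounds on slope, curvature and honest variance |
| $\rho,\ \eta$ | interest parameter and step size |
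| $\Psi$ | potential of an honest agent |
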